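\documentclass{amsart}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\leA}{\le_A}
\newcommand{\leE}{\le_E}
\newcommand{\BQP}{\textup{BQP}}
\newcommand{\SSP}{\textup{SSP}}
\newcommand{\PACK}{\textup{PACK}}
\newcommand{\PART}{\textup{PART}}
\newcommand{\TAP}{\textup{3AP}}

\title[Low-dimensional faces of stable set polytopes]
{Low-dimensional faces of stable set polytopes\\ may require exponentially large graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Every set partition polytope is a face of a stable set polytope.
We ask how large the graph has to be in terms of the affine dimension $d$ of this face.
Up to affine equivalence, $2^{d+1}$ nodes always suffice.
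We construct set partition polytopes that need $2^d/d^{O(1)}$ nodes,
and others that need $2^{\Omega(d)}$ nodes even up to combinatorial equivalence.
The same lower bounds hold for the order of three index assignment polytopes.
Hence Maksimenko's equivalence of set partition, set packing, stable set and 3-assignment polytopes,
which holds when a polytope is measured by its number of variables,
fails when it is measured by its affine dimension.
Boolean quadratic polytopes behave differently:
each of their $d$-dimensional faces occurs, up to affine equivalence,
already for $O(d\log d)$ Boolean variables.
\end{abstract}

\maketitle

\section{Introduction}

In the 1990s, Billera and Sarangarajan studied the faces of two classical polytopes.
They proved that every combinatorial type of a $d$-dimensional face of a Birkhoff polytope
occurs already for $2d\times 2d$ matrices (see~\cite[Theorem 2.6]{Paffenholz}).
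Asymmetric traveling salesman polytopes are at the other extreme.
All 0/1-polytopes occur among their faces, and a count shows that the number of cities
has to be superpolynomial in $d$~\cite{Billera}.
For any family of polytopes one may likewise ask how large an instance is needed
before a given $d$-dimensional face appears.

This question is built into the method by which Maksimenko~\cite{Maksimenko:2016}
compares families of polytopes.
Write $p\leA q$ if $p$ is affinely equivalent to a face of $q$, possibly $q$ itself,
and $p\leE q$ if $p$ is an affine image of such a face.
A family $P$ is \emph{affinely reduced} to a family $Q$, written $P\propto_A Q$,
if each $p\in P$ satisfies $p\leA q$ for some $q\in Q$
whose dimension is bounded by a fixed polynomial in $\dim p$.
The main result of~\cite{Maksimenko:2016} sorts eight families into two equivalence classes.
The lower class consists of Boolean quadratic ($\BQP$), cut, quadratic linear ordering
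and quadratic assignment polytopes.
The upper class consists of stable set ($\SSP$), set packing ($\PACK$),
set partition ($\PART$) and three index assignment ($\TAP$) polytopes.

The proofs in~\cite{Maksimenko:2016} bound the number of variables,
that is, the dimension of the ambient space.
The later paper~\cite[Definition 2]{Maksimenko:2017} makes this convention explicit,
and remarks that the polytope itself may have a very different dimension.
The number of variables belongs to a description of a polytope,
while the affine dimension belongs to the polytope.
So it is natural to ask whether the classification holds for the affine dimension too.
Throughout this paper, $\dim p$ means the affine dimension.

We show that it does not, and that it fails by almost as much as possible.
Let $\sigma(p)$ be the least number of nodes in a graph $G$ with $p\leA\SSP(G)$.
For an absolute constant $C$ and all $d\ge2$ we prove
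\begin{equation}
\label{eq:main}
 2^d/d^{C}\;\le\;\max\{\sigma(p)\mid p\in\PART,\ \dim p=d\}\;<\;2^{d+1}.
\end{equation}
A lower bound $2^{\Omega(d)}$ remains true if the face is only required
to be combinatorially equivalent to $p$.
Both lower bounds carry over to three index assignment polytopes.
Thus the bound $2d$ of Billera and Sarangarajan becomes exponential when a third index is added.
The lower class has no such defect: its $d$-dimensional faces occur in $\BQP_m$ with $m=O(d\log d)$.
Moreover, every $d$-dimensional set partition polytope satisfies $p\leE\SSP(G)$
for a graph with $O(d^2\log^2d)$ nodes.
So the obstruction in~\eqref{eq:main} is seen by $\leA$ and not by $\leE$.

The closest earlier results exhibit polytopes that are not faces of stable set polytopes at all:
the octahedron~\cite[Theorem 13]{Maksimenko:2016}
and Matsui's polytopes other than a segment~\cite[Theorem 2]{Maksimenko:2017}.
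We know of no earlier superpolynomial lower bound on $\sigma(p)$ where it is finite.
The count used for traveling salesman polytopes is of no help,
since there are only $2^{d^{O(1)}}$ affine types of $d$-dimensional set partition polytopes
(see section~\ref{sec:BQP}).

Our proof uses Chv\'atal's adjacency criterion~\cite{Chvatal}
to force the graph to contain a whole run of a binary counter.
Exponentially long shortest sequences of local changes, and the simulation of machines by them,
are familiar from reconfiguration problems~\cite{Gopalan, Hearn, Kaminski}.
What we add is the passage from such sequences to faces,
and a simulation that spends only one dimension per bit of the counter, apart from a logarithmic overhead.
The bound for Boolean quadratic polytopes adapts an argument
of Fiorini, Macchia, and Pashkovich~\cite{Fiorini}.

Section~\ref{sec:SSP} contains the definitions and the upper bound in~\eqref{eq:main}.
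In section~\ref{sec:walks} we turn long reconfiguration sequences into set partition polytopes.
Section~\ref{sec:registers} gives the lower bound for combinatorial equivalence,
and section~\ref{sec:memory} gives the lower bound in~\eqref{eq:main}.
Sections~\ref{sec:3AP} and~\ref{sec:BQP} treat the other families.

\section{Affine reducibility and stable set polytopes}
\label{sec:SSP}

We identify a 0/1-polytope with its set of vertices.
The vertices of a graph will be called nodes.
For a graph $G=(V,E)$ and a 0/1 matrix $A$ with $k$ columns,
the \emph{stable set polytope} and the \emph{set partition polytope} are
\begin{align*}
 \SSP(G)&=\{y\in\{0,1\}^V\mid y_i+y_j\le1\text{ for } ij\in E\},\\
 \PART(A)&=\{x\in\{0,1\}^k\mid Ax=\mathbf 1\}.
\end{align*}
With $Ax\le\mathbf1$ in place of $Ax=\mathbf 1$ we get the \emph{set packing polytope} $\PACK(A)$.
It equals $\SSP(G_A)$, where $G_A$ joins two columns if they have a 1 in a common row.
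Hence $\PART(A)$ is a face of $\SSP(G_A)$.

\begin{definition}
Let $p$ be affinely equivalent to a face of a stable set polytope.
Then $\sigma(p)$ is the least number of nodes in a graph $G$ with $p\leA\SSP(G)$.
Similarly, $\sigma_c(p)$ is the least number of nodes in a graph $G$
such that $p$ is combinatorially equivalent to a face of $\SSP(G)$.
\end{definition}

Clearly $\sigma_c(p)\le\sigma(p)$, and neither number increases when $p$ is replaced by one of its faces.
The product of a set partition polytope with a segment is again a set partition polytope.
So in a lower bound it is enough to give an example of dimension \emph{at most} $d$.

\begin{theorem}
\label{th:upper}
If $p$ is a face of a stable set polytope and $\dim p=d\ge1$, then $\sigma(p)\le2^{d+1}-2$.
\end{theorem}

\begin{proof}
Realize $p$ as a face of $\SSP(G)$ with the fewest nodes.
No coordinate $y_i$ is constant on $p$.
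Otherwise we could delete $i$, together with its neighbors if $y_i=1$.
Suppose that $y_i=y_j$ on $p$ for $i\ne j$.
Then $i$ and $j$ are not adjacent, and we may identify them.
The stable set polytope of the new graph is affinely equivalent
to the convex hull of those vertices of $\SSP(G)$ that satisfy $y_i=y_j$.
This hull lies between $p$ and $\SSP(G)$, so $p$ is its face, contrary to minimality.

Thus the coordinates are distinct nonconstant affine functions on $p$.
Each is determined by its 0/1 values at $d+1$ affinely independent vertices.
\end{proof}

The first part of the next statement is Chv\'atal's criterion~\cite{Chvatal}.
The second follows from the same argument.

\begin{property}
\label{pr:cube}
Let $x,y,x',y'$ be vertices of a face of $\SSP(G)$.
\begin{enumerate}
\item Distinct $x$ and $y$ are adjacent if and only if
 the set $\{i\mid x_i\ne y_i\}$ induces a connected subgraph of $G$.
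\item We have $x+y=x'+y'$ if and only if the smallest face containing $x,y$
 equals the smallest face containing $x',y'$.
\end{enumerate}
\end{property}

\begin{proof}
Let $J=\{i\mid x_i\ne y_i\}$.
Fix the coordinates outside $J$ at their values in $x$,
and turn the inequalities of the edges of $G[J]$ into equalities.
This defines a face containing $x$ and $y$.
On each component of $G[J]$ a vertex of this face agrees with $x$ or with $y$,
and all such choices give stable sets.
So the face is an affine cube with one dimension per component, and its center is $(x+y)/2$.
Therefore it is the smallest face containing $(x+y)/2$, and also the smallest containing $x,y$.
Both claims follow.
\end{proof}

We call an equality $x+y=x'+y'$ between vertices a \emph{parallelogram relation}.
By property~\ref{pr:cube}, a combinatorial equivalence between faces of stable set polytopes
preserves all parallelogram relations.

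\section{Set partition polytopes of walks}
\label{sec:walks}

We identify a subset $f$ of a finite set $U$ with its characteristic vector,
and write $f(K)=|f\cap K|$ for $K\subseteq U$.

\begin{definition}
A \emph{system} on $U$ consists of linear equations in the variables $f(u)$, $u\in U$, called \emph{laws},
and of two-element subsets of $U$, called \emph{conflicts}.
A \emph{configuration} is a set $f\subseteq U$ that satisfies all laws and contains no conflict.
A \emph{walk} of length $T$ is a sequence of configurations $f_0,\dots,f_T$
in which one of any two consecutive terms is a proper subset of the other.
The difference of these two sets is a \emph{move} of the walk.
The \emph{distance} between two configurations is the least length of a walk joining them.
\end{definition}

A \emph{clique} is a set of pairwise conflicting elements; it may be empty or a singleton.
We call a system \emph{elementary} if each law has the form
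\begin{equation}
\label{eq:elementary}
 f(K_1)+f(K_2)=1+f(K_3)\quad\text{with cliques }K_1,K_2,K_3.
\end{equation}

A long walk may use the same few moves again and again.
In the next theorem the number of different moves bounds the dimension,
while the distance bounds the size of the graph.

\begin{theorem}
\label{th:walk}
Suppose that two configurations at distance $D$ are joined by a walk with $r$ different moves.
Then there is a set partition polytope $p$ with
\[
 \dim p\le r+3,\qquad \sigma(p)\ge D-1.
\]
If the system is elementary, then also $\sigma_c(p)\ge D-1$.
\end{theorem}

\begin{proof}
Let $f_0,\dots,f_T$ be the walk.
Take 0/1 variables $\varphi_s,\bar\varphi_s$ for $0\le s\le T$,
one variable $\alpha_\mu$ for each of the $r$ moves $\mu$, and four variables $z,w,z',w'$.
Define $p$ by the equations
\[
\begin{aligned}
 \varphi_s+\bar\varphi_s&=1, && 0\le s\le T,\\
 \varphi_s+\alpha_\mu+\bar\varphi_{s'}&=1,
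    && |s-s'|=1,\ f_s\subset f_{s'},\ \mu=f_{s'}\setminus f_s,\\
 z+w+\bar\varphi_0&=1,\\
 z'+w'+\bar\varphi_T&=1.
\end{aligned}
\]
We describe points of $p$ by the coordinates $(\varphi,\alpha,z,z')$, which determine the others.
In these coordinates the vertices are the 0/1 solutions of
\[
 \varphi_{s'}=\varphi_s+\alpha_\mu,\qquad z\le\varphi_0,\qquad z'\le\varphi_T .
\]
All coordinates are affine functions of $\varphi_0$, $\alpha$, $z$, $z'$. Hence $\dim p\le r+3$.

We list some vertices of $p$.
Let $o$ be the origin, and let $h$ have $\varphi=\mathbf1$, $\alpha=0$, $z=z'=0$.
For a clique $K$, let $x_K$ have
\[
 \varphi_s=f_s(K),\qquad\alpha_\mu=|\mu\cap K|,\qquad z=z'=0.
\]
These values are 0 or 1, because every move lies in a configuration.
Write $x_u$ for $x_{\{u\}}$, and note that $x_\varnothing=o$.
Let $e$ be the unit vector of the coordinate $z$.
Then $h+e$ is a vertex, and so is $x_u+e$ for each $u\in f_0$.
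We have the parallelogram relations
\begin{align}
 x_K+o&=x_{K\setminus\{u\}}+x_u, && u\in K,\label{eq:clique}\\
 (x_u+e)+h&=x_u+(h+e), && u\in f_0.\label{eq:end}
\end{align}
The equalities $\alpha=0$, $z'=0$ define a face with exactly the vertices $o$, $h$, $h+e$.
So $o$ is adjacent to $h$ and to $h+e$.

Suppose that $p$ is affinely equivalent to a face of $\SSP(G)$.
If the system is elementary, suppose only that it is combinatorially equivalent to such a face.
Each node $i$ gives a 0/1 function $y_i$ on the vertices of $p$.
Put $g_i=y_i$ if $y_i(o)=0$, and $g_i=1-y_i$ otherwise.
Then $g_i(o)=0$, and $g_i$ respects every parallelogram relation.
In the affine case it respects every linear relation between vertices.

For a neighbor $x$ of $o$, put $J_x=\{i\mid g_i(x)=1\}$.
This set is nonempty, and $G[J_x]$ is connected by property~\ref{pr:cube}.
Let $ij$ be an edge of $G[J_x]$.
One of its ends, say $j$, belongs to the stable set of $o$, and the other to that of $x$.
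Then $g_i=y_i\le1-y_j=g_j$ at all vertices of $p$. Thus
\begin{equation}
\label{eq:comparable}
 g_i\le g_j\quad\text{or}\quad g_j\le g_i\qquad\text{for every edge $ij$ of } G[J_x].
\end{equation}

For $i\in J_h$ consider the set
\[
 c_i=\{u\in U\mid g_i(x_u)=1\}.
\]
We claim that it is a configuration.
By~\eqref{eq:clique}, $c_i(K)=g_i(x_K)\le1$ for every clique $K$, so $c_i$ contains no conflict.
A law $\sum_u\beta_uf(u)=\beta$ holds for every $f_s$,
and its left side vanishes on every move.
Therefore $\sum_u\beta_ux_u=\beta h$.
In the affine case we apply $g_i$ and see that $c_i$ satisfies the law.
For a law~\eqref{eq:elementary} the relation reads $x_{K_1}+x_{K_2}=h+x_{K_3}$.
This is a parallelogram relation, so the conclusion holds in the combinatorial case too.

Next we show that $f_0\subseteq c_j$ for some $j\in J_h$. There are two cases.
\begin{enumerate}
\item There is $j\in J_h\setminus J_{h+e}$.
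 For $u\in f_0$, relation~\eqref{eq:end} gives $g_j(x_u)=g_j(x_u+e)+1$.
 Hence $u\in c_j$.
\item We have $J_h\subseteq J_{h+e}$.
 The inclusion is proper, since $h\ne h+e$.
 As $G[J_{h+e}]$ is connected, some $i\in J_{h+e}\setminus J_h$ is adjacent to some $j\in J_h$.
 Since $g_i(h)<g_j(h)$, we get $g_i\le g_j$ from~\eqref{eq:comparable}.
 For $u\in f_0$, we apply~\eqref{eq:end} to both functions and obtain
 \[
  g_j(x_u)=g_j(x_u+e)\ge g_i(x_u+e)=g_i(x_u)+1.
 \]
 Again $u\in c_j$.
\end{enumerate}
The same argument with $z'$ in place of $z$ gives $j'\in J_h$ with $f_T\subseteq c_{j'}$.

Take a path from $j$ to $j'$ in $G[J_h]$.
By~\eqref{eq:comparable}, the configurations of consecutive nodes are comparable by inclusion.
Add $f_0$ and $f_T$ at the ends and omit repetitions.
We get a walk of length at most $|J_h|+1$.
Hence $|J_h|\ge D-1$.
\end{proof}

\section{Set partition polytopes of register programs}
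\label{sec:registers}

We describe systems by means of simple reversible programs.

\begin{definition}
A \emph{register program} has finitely many \emph{labels}, one-bit \emph{registers},
and \emph{instructions}.
A \emph{state} is a label together with the contents of all registers.
An instruction has the form
\[
 \iota=(\lambda,\ j\colon b\to b',\ \lambda'),
\]
where $\lambda,\lambda'$ are labels, $j$ is a register, and $b,b'\in\{0,1\}$.
We allow $\lambda=\lambda'$ and $b=b'$.
It joins each state with label $\lambda$ and with $b$ in register $j$
to the state obtained by changing these to $\lambda'$ and $b'$.
This defines an undirected graph on the states, in which we measure distances.
\end{definition}

\begin{theorem}
\label{th:registers}
Suppose that a register program with $s$ instructions has two states at a finite distance $D$.
Then there is a set partition polytope $p$ with $\dim p\le4s+3$ and $\sigma_c(p)\ge D-1$.
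\end{theorem}

\begin{proof}
Let $Q_0$ be the set of labels and $Q_1$ the set of instructions.
We call their elements \emph{places}.
For every instruction $\iota$ as above, take an \emph{entry link} with ends $\lambda,\iota$
and an \emph{exit link} with ends $\iota,\lambda'$.
Let $E$ be the set of links.
The set $U$ consists of the places, the links, and two elements $(j,0)$, $(j,1)$ for every register $j$.
The conflicts are as follows.
\begin{enumerate}
\item Each of the sets $Q_0$, $Q_1$, $E$, and $R_j=\{(j,0),(j,1)\}$ is a clique.
\item A link conflicts with every place other than its two ends.
\item The entry link of $\iota$ conflicts with $(j,1-b)$, and its exit link with $(j,1-b')$.
\end{enumerate}
Let $I_j\subseteq Q_1$ be the set of instructions that use register $j$,
and let $E_j$ be the set of their links. The laws are
\begin{align}
 f(Q_0)+f(Q_1)&=1+f(E),\label{eq:control}\\
 f(R_j)+f(I_j)&=1+f(E_j)\quad\text{for every register }j.\label{eq:register}
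\end{align}
This system is elementary.

Call the set of places and links in a configuration its \emph{control}.
By~\eqref{eq:control}, the control is either a single place or a link with its two ends.
By~\eqref{eq:register}, a configuration contains exactly one element of $R_j$,
which we read as the contents of register $j$.
The only exception is that register $j$ is empty when the control is $\{\iota\}$ with $\iota\in I_j$.
In particular, states correspond to configurations whose control is a single label.

An instruction $\iota$ is carried out by four moves:
add $\iota$ and the entry link;
remove $\lambda$, the entry link, and $(j,b)$;
add $\lambda'$, the exit link, and $(j,b')$;
remove $\iota$ and the exit link.
These moves depend only on $\iota$.
So the two given states are joined by a walk with at most $4s$ different moves.

It remains to exclude shortcuts.
To a configuration whose control contains $\iota$, assign the state with label $\lambda$,
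with $b$ in register $j$, and with the other registers as in the configuration.
Now every configuration has a state.
Let $f\subset g$ be configurations.
Each register that is nonempty in $f$ has the same contents in $g$.
If the controls are equal, or if the control of $f$ is a single instruction, then the states are equal.
Otherwise the control of $f$ is a single label,
and $g$ contains a link that joins it to an instruction $\iota$.
If this is the entry link, then register $j$ holds $b$, and the states are equal.
If it is the exit link, then register $j$ holds $b'$, and the states are joined by $\iota$.
So the distance between our two configurations is at least $D$,
and theorem~\ref{th:walk} applies.
\end{proof}

\begin{theorem}
\label{th:comb}
For every $d\ge11$ there is a $d$-dimensional set partition polytope $p$ with
$\sigma_c(p)\ge2^{\lfloor(d-3)/8\rfloor}-2$.
\end{theorem}

\begin{proof}
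Take registers $a_0,\dots,a_{t-1},\eta$, and put $a=\sum_k2^ka_k$.
Take labels $A,S_0,\dots,S_{t-1}$ and the $2t$ instructions
\begin{equation}
\label{eq:counter}
\begin{aligned}
 &(A,\ \eta\colon0\to0,\ S_0),\\
 &(S_k,\ a_k\colon1\to0,\ S_{k+1}), && 0\le k<t-1,\\
 &(S_k,\ a_k\colon0\to1,\ A), && 0\le k<t.
\end{aligned}
\end{equation}
For $a<2^t-1$, the last two lines lead from $S_0$ to $A$ and replace $a$ by $a+1$.
So all states with label $A$ and $\eta=0$ are connected.
Give a state the value $a$ at label $A$ and the value $a+2^k$ at label $S_k$.
Each instruction changes the value by at most 1.
Hence the states with label $A$, $\eta=0$, and $a\in\{0,2^t-1\}$ are at distance at least $2^t-1$.
Apply theorem~\ref{th:registers} with $t=\lfloor(d-3)/8\rfloor$.
\end{proof}

\section{Set partition polytopes of programs with memory}
\label{sec:memory}

The counter above spends eight moves on each bit.
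To match theorem~\ref{th:upper} we can afford only one.
So we keep the bits in a memory, and let one short program serve all of them.

\begin{definition}
A \emph{program with memory} is a register program with two additions.
First, there are $N=2^t$ one-bit \emph{cells} $\gamma_0,\dots,\gamma_{N-1}$, where $t\ge1$,
whose contents are part of the state.
Some $t$ of the registers form an \emph{address} $a=\sum_{k<t}2^ka_k$.
Second, there is a single \emph{memory instruction} from a label $B$ to a label $A$.
It joins each state with label $B$ and $\gamma_a=0$
to the state obtained by changing the label to $A$ and $\gamma_a$ to 1.
\end{definition}

\begin{theorem}
\label{th:memory}
Consider a program with $s$ register instructions and $2^t$ cells.
Suppose that two states at distance $D$ are joined by a path
that uses the memory instruction at no more than $n$ different addresses.
Then there is a set partition polytope $p$ with
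$\dim p\le n+4s+O(t)$ and $\sigma(p)\ge D-1$.
The implied constant is absolute.
\end{theorem}

\begin{proof}
The idea is to give the cells weights in two currencies and to conserve both totals.
Only one step of the control can pay in both currencies at once,
and the amount it pays identifies the cell.

\emph{The system.}
Start with the system from the proof of theorem~\ref{th:registers}.
Add places $v_1,v_3\in Q_1$ and $v_2\in Q_0$, and links
\[
 l_1=Bv_1,\qquad l_2=v_1v_2,\qquad l_3=v_2v_3,\qquad l_4=v_3A.
\]
They take part in the conflicts of types (1) and (2) and in the law~\eqref{eq:control}.
They belong to no set $I_j$ or $E_j$.
So the description of controls and registers remains valid.
Add one element for each cell, present when the cell holds 1.

Put $W=2N-1$ and $L=2t+1$.
Each element has a pair of weights, one for each \emph{currency} $i\in\{1,2\}$.
Cell number $a$ has weights
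\[
 (N+a,\ W-a).
\]
Both lie between $N$ and $W$.
The elements $v_1$, $l_2$, $v_2$ have weights $(-W,-W)$, $(0,W)$, $(0,-W)$, respectively.
The other elements introduced so far have zero weights.
For each currency $i$ we add the following elements, whose weight in the other currency is zero:
\begin{itemize}
\item an \emph{address coin} of weight $2^k$ for $0\le k<t$;
\item a \emph{reserve coin} $\rho_{i,k,b}$ of weight $2N+b2^k$ for $0\le k<L$, $b\in\{0,1\}$;
\item one \emph{exit coin} of weight $W$;
\item for each level $0\le k<H$, a \emph{carry} of weight $2^k$,
 and two \emph{debts} (the first and the second) of weight $-2^k$ each.
\end{itemize}
Here $H=O(t)$ is chosen so that the coins of one currency have total weight less than $2^H$.
Carries and debts are not counted as coins.
We add the following conflicts.
\begin{enumerate}
\setcounter{enumi}{3}
\item The address coin of weight $2^k$ conflicts with $(a_k,1)$ if its currency is 1,
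 and with $(a_k,0)$ if its currency is 2.
\item The exit coins and the carries conflict with $l_1$.
\item A debt conflicts with every link and with every debt of the other currency.
\end{enumerate}
Finally, we add two laws: in each currency, a configuration has total weight
\[
 2NL+2^L-1.
\]

Every state has a \emph{standard configuration}.
It consists of the label, the register elements, the cells holding 1, and reserve coins chosen as follows.
Let $\omega_i$ be the weight of these cells in currency $i$.
Then $\omega_i\le NW\le2^L-1$.
For each $k$ take $\rho_{i,k,b}$, where $b$ is the $k$-th binary digit of $2^L-1-\omega_i$.
Both new laws then hold.

\emph{There are no shortcuts.}
Denote a control by its single place or by its link.
The total weights of the controls along the new path are
\[
\begin{array}{c|ccccccccc}
 & B & l_1 & v_1 & l_2 & v_2 & l_3 & v_3 & l_4 & A\\ \hline
 \text{currency }1 & 0 & -W & -W & -W & 0 & 0 & 0 & 0 & 0\\
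 \text{currency }2 & 0 & -W & -W & -W & -W & -W & 0 & 0 & 0
\end{array}
\]
All other controls have zero weights.
Let $f\subset g$ be configurations.
Then $g\setminus f$ has zero weight in both currencies.
Call the pair \emph{active} if the controls of $f$ and $g$ are $B$ and $l_1$, respectively.

Suppose that $g\setminus f$ contains a cell.
In each currency, its positive weight must be offset by a debt or by a drop in the weight of the control.
If the controls are equal, this needs debts of both currencies, contrary to conflict (6).
So $g$ contains a link, and hence no debts.
The weight of the control therefore drops in both currencies.
By the table, the pair is active.

Conversely, let the pair be active, and let $a$ be the address.
The cells and coins in $g\setminus f$ have total weight $W$ in each currency,
because $g$ contains no carries or debts.
There are no exit coins among them, and a reserve coin is too heavy.
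The address coins of one currency weigh at most $N-1$ together, and two cells weigh at least $2N$.
Hence $g\setminus f$ contains exactly one cell, say number $a'$.
The address coins in $g\setminus f$ then weigh $N-1-a'$ in currency 1 and $a'$ in currency 2.
By conflict (4),
\[
 N-1-a'\le N-1-a\qquad\text{and}\qquad a'\le a.
\]
Thus $a'=a$.

Assign states to configurations as before, reading the memory from the cells.
If the control contains $v_1$, $v_2$ or $v_3$, use the label $A$ and read all registers from the configuration.
For an active pair, the two states are joined by the memory instruction.
For any other pair the memory is the same.
If the control of $g$ in such a pair contains a new place, then the states are equal.
If it does not, then they are equal or adjacent by the proof of theorem~\ref{th:registers}.
So the standard configurations of the given states are at distance at least $D$.

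\emph{Exchange of coins.}
Consider two configurations with control $\{v_1\}$ and without carries or debts.
Suppose that they differ only in their sets $X$ and $X'$ of coins of currency $i$.
Then $X$ and $X'$ have the same weight.
We join these configurations by using the following $O(t)$ moves of currency $i$, each of weight zero:
\begin{itemize}
\item a coin together with the second debts of the levels at which its weight has binary digit 1;
\item the carry of level $k$ together with one debt of level $k$;
\item the carry of level $k+1$ together with both debts of level $k$.
\end{itemize}

Call a set of debts \emph{normal} if it contains only first debts.
A normal set is determined by its weight.
Any set of debts of weight greater than $-2^H$ can be made normal as follows.
Let $k$ be the highest level with two debts.
Then $k+1<H$, and some debt of level $k+1$ is absent.
Add it together with its carry, and then remove this carry together with both debts of level $k$.
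The number of debts decreases, so eventually every level has at most one.
A remaining second debt is replaced by the first one:
add the first with the carry, and remove the second with the carry.

Starting from $X$, add the coins of $X'\setminus X$ one at a time,
and make the debts normal after each addition.
We reach $X\cup X'$ with a normal set of debts.
Starting from $X'$, we reach the same configuration in the same way.
No conflict arises, since there are no links, all debts have one currency,
and every coin of $X\cup X'$ is compatible with the registers.
This gives the required walk.

\emph{A walk with few moves.}
A register instruction is carried out by the same four moves as before.
To carry out the memory instruction at address $a$, start from the standard configuration with label $B$.
\begin{enumerate}
\item[(a)] Add $v_1$, $l_1$, the cell $a$, and all address coins compatible with the registers.
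 These coins weigh $N-1-a$ in currency 1 and $a$ in currency 2, so the move has zero weights.
\item[(b)] Remove $B$ and $l_1$.
\item[(c)] In each currency in turn, exchange the address coins and the old reserve coins
 for the exit coin and the reserve coins of the new standard configuration.
 The weights agree, because the address coins and the cell together weigh $W$.
\item[(d)] Add $v_2,l_2$. Remove $v_1,l_2$ and the exit coin of currency 1.
\item[(e)] Add $v_3,l_3$. Remove $v_2,l_3$ and the exit coin of currency 2.
\item[(f)] Add $A,l_4$. Remove $v_3,l_4$.
\end{enumerate}
All intermediate sets are configurations, and the last one is standard.
Only the move (a) varies outside a fixed list of $O(t)$ moves, and it depends only on $a$.
An instruction is carried out backwards by reversing its walk.
So the given path becomes a walk with at most $n+4s+O(t)$ different moves,
and theorem~\ref{th:walk} applies.
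\end{proof}

Now we can prove the lower bound in~\eqref{eq:main}.

\begin{theorem}
\label{th:main}
There is a constant $C$ such that for every $d\ge2$
some $d$-dimensional set partition polytope $p$ has $\sigma(p)\ge2^d/d^C$.
\end{theorem}

\begin{proof}
Let $n\ge2$ and $t=\lceil\log_2n\rceil$.
To the program~\eqref{eq:counter} add $2^t$ cells, labels $B,Z_1,\dots,Z_t$,
the memory instruction from $B$ to $A$, and the instructions
\begin{align}
 &(B,\ \eta\colon0\to1,\ A),\label{eq:flag}\\
 &(B,\ \eta\colon1\to1,\ S_0),\label{eq:carry}\\
 &(Z_k,\ a_k\colon0\to0,\ Z_{k+1}),\qquad0\le k<t,\label{eq:zero}\\
 &(Z_t,\ \eta\colon0\to1,\ Z_t).\label{eq:unit}
\end{align}
Here $Z_0$ stands for $A$.
Put $\Gamma=\sum_j2^j\gamma_j$, and give a state the value
\[
 \Gamma+\begin{cases}
  (\eta+1)\,2^a&\text{at label }B,\\
  \eta\,2^{a+2^k}&\text{at label }S_k,\\
  \eta\,2^{a-(a\bmod2^k)}&\text{at label }Z_k,\ 0\le k\le t.
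 \end{cases}
\]
In particular, the value is $\Gamma+\eta2^a$ at $A$ and $\Gamma+\eta$ at $Z_t$.
Direct substitution shows that~\eqref{eq:unit} changes the value by 1,
and that every other instruction, including the memory instruction, preserves it.

Let $\tau_\Gamma$ be the state with label $A$, $a=\eta=0$, and memory contents $\Gamma$.
Its value is $\Gamma$.
So the distance from $\tau_0$ to $\tau_{2^n-1}$ is at least $2^n-1$.

Let us join $\tau_\Gamma$ to $\tau_{\Gamma+1}$ for $\Gamma<2^n-1$.
Use~\eqref{eq:zero}, then~\eqref{eq:unit}, then~\eqref{eq:zero} backwards.
We are at $A$ with $a=0$ and $\eta=1$.
While $\gamma_a=1$, use the memory instruction backwards, then~\eqref{eq:carry},
and then the last two lines of~\eqref{eq:counter}.
This clears $\gamma_a$, increases $a$ by 1, and returns to $A$ with $\eta=1$.
At some address $a<n$ we find $\gamma_a=0$.
Then use~\eqref{eq:flag} backwards and the memory instruction forwards.
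Now the memory holds $\Gamma+1$, the label is $A$, and $\eta=0$.
Finally, decrease $a$ to 0 by running~\eqref{eq:counter} backwards.

Only the addresses $0,\dots,n-1$ are used, and there are $3t+3$ register instructions.
By theorem~\ref{th:memory}, there is a set partition polytope $p$ with
\[
 \dim p\le n+C_0\log_2n,\qquad\sigma(p)\ge2^n-2,
\]
where $C_0$ is absolute.
For large $d$ take $n=\lfloor d-C_0\log_2d\rfloor$.
The remaining values of $d$ are covered by increasing $C$.
\end{proof}

\section{Set packing and three index assignment polytopes}
\label{sec:3AP}

The \emph{three index assignment polytope} $\TAP_m$ consists of the 0/1 arrays $x(i,j,k)$
of size $m\times m\times m$ whose sum is 1 whenever one index is fixed.
It is a set partition polytope, and $\dim\TAP_m=m^3-3m+2$ for $m\ge3$~\cite{Balas}.
By~\cite[Theorem 14]{Maksimenko:2016}, a graph $G$ with edge set $E$ and with $k_0$ isolated nodes satisfies
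\begin{equation}
\label{eq:3AP}
 \SSP(G)\leA\TAP_m\quad\text{for }m=3|E|+2k_0.
\end{equation}

\begin{theorem}
\label{th:3AP}
Let $p$ be a set partition polytope of dimension $d\ge1$.
Then $p\leA\TAP_m$ for some $m=O(d^22^d)$.
Conversely, $p\leA\TAP_m$ implies $m\ge\sigma(p)/(d+1)$.
If $p$ is only combinatorially equivalent to a face of $\TAP_m$, then $m\ge\sigma_c(p)/(d+1)$.
\end{theorem}

\begin{proof}
Suppose that some coordinates of a $d$-dimensional 0/1-polytope sum to 1.
Those that are not identically zero have disjoint supports on the vertices,
so they are linearly independent affine functions.
Hence there are at most $d+1$ of them.

Let $p=\PART(A)$.
Delete the columns whose coordinates vanish on $p$.
If two remaining coordinates coincide on $p$, their columns have no common 1,
and we replace them by their sum.
These operations preserve the affine type of $p$.
As in theorem~\ref{th:upper}, they leave $k<2^{d+1}$ columns.
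Keep a maximal linearly independent set of rows; the solutions stay the same.
There are now at most $k$ rows, each with at most $d+1$ ones.
So $G_A$ has at most $k\binom{d+1}2$ edges, and~\eqref{eq:3AP} gives the first claim.

Let $F$ be a $d$-dimensional face of $\TAP_m$.
Each coordinate occurs in one of the $m$ equations for the first index.
So at most $m(d+1)$ coordinates are not identically zero on $F$.
Now $F$ is a face of a stable set polytope, and the nodes of the other coordinates can be deleted.
Thus $\sigma(F)\le m(d+1)$, which gives both lower bounds.
\end{proof}

\begin{theorem}
\label{th:classes}
Let $\dim$ in the definition of $\propto_A$ be the affine dimension.
Then $\PART$ is not affinely reduced to $\SSP$, $\PACK$ or $\TAP$.
These three families are equivalent to each other and are affinely reduced to $\PART$.
\end{theorem}

\begin{proof}
Stable set and set packing polytopes are full-dimensional, and $\dim\TAP_m=\Theta(m^3)$.
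So the first claim follows from theorems~\ref{th:main} and~\ref{th:3AP}.
For the same reason, a reduction that starts in one of these three families
and is polynomial in the number of variables is also polynomial in the affine dimension.
Such reductions between all four families are given in~\cite[Sections 3 and 5]{Maksimenko:2016}.
\end{proof}

\section{Boolean quadratic polytopes}
\label{sec:BQP}

The \emph{Boolean quadratic polytope} is
\[
 \BQP_n=\{xx^{\mathsf T}\mid x\in\{0,1\}^n\}.
\]
Affine functions on it are polynomials of degree at most 2 in $x$.
So its faces are the sets $F_X=\{xx^{\mathsf T}\mid x\in X\}$,
where $X$ is the set of zeros in $\{0,1\}^n$ of such a polynomial that is nonnegative on $\{0,1\}^n$.

Two devices in the next proof come from~\cite[proofs of Theorems 18 and 19]{Fiorini},
where they serve to count 2-level configurations.
They are the choice of few generators of a lattice,
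and the inequality $\ell(\ell-1)\ge0$ for an integer linear form $\ell$.

\begin{theorem}
\label{th:BQP}
Let $d\ge1$ and $m=\lfloor d+\frac d2\log_2d\rfloor$.
\begin{enumerate}
\item Every $d$-dimensional face $F$ of a Boolean quadratic polytope satisfies $F\leA\BQP_m$.
\item Every $d$-dimensional set partition polytope $p$ satisfies $p\leE\BQP_m$.
\end{enumerate}
\end{theorem}

\begin{proof}
We show that $F_X\leA\BQP_m$ for every nonempty face $F_X$ of $\BQP_n$ with $\dim X\le d$.
Since $X$ is the projection of $F_X$ onto the diagonal, this gives (1).
It also gives (2), because $\PART(A)$ is the set of 0/1 zeros of $\|Ax-\mathbf1\|^2$.

Let $\psi$ be a polynomial defining $X$.
The substitutions $x_i\mapsto1-x_i$ induce affine automorphisms of $\BQP_n$,
so we may assume $0\in X$.
Let $M$ be the linear span of $X$, and let $s=\dim M\le d$.
The case $s=0$ is trivial.
Choose a basis of $M$ inside $X$.
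Each coordinate $x_i$, as a function on $M$, is given by its vector of values on this basis,
which lies in $\{0,1\}^s$.
Select $s$ linearly independent vectors among these.
By Hadamard's inequality they generate a lattice of index at most $s^{s/2}$ in $\Z^s$.
While some coordinate vector lies outside the current lattice, select it too.
Each such step at least halves the index.
So we end with $k\le m$ coordinates, say $x_1,\dots,x_k$,
and integer linear forms $\ell_i$ such that
\[
 x_i=\ell_i(x_1,\dots,x_k)\quad\text{on }M,\qquad1\le i\le n.
\]

Let $\pi$ be the projection onto the first $k$ coordinates, and let $\ell=(\ell_1,\dots,\ell_n)$.
They are mutually inverse maps between $M$ and $\pi(M)$.
The quadratic polynomial
\[
 \operatorname{dist}\big(y,\pi(M)\big)^2+\sum_{i=1}^n\ell_i(y)\big(\ell_i(y)-1\big)
\]
is nonnegative on $\{0,1\}^k$.
It vanishes there exactly when $y\in\pi(M)$ and $\ell(y)\in\{0,1\}^n$.
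On the corresponding face of $\BQP_k$, the polynomial $\psi(\ell(y))$ is nonnegative,
and its zeros are the points of $\pi(X)$.
Hence $F_{\pi(X)}$ is a face of $\BQP_k$, which is in turn a face of $\BQP_m$.
For $x\in X$ and $y=\pi(x)$, the matrices $xx^{\mathsf T}$ and $yy^{\mathsf T}$
are linear functions of each other.
So $F_X$ and $F_{\pi(X)}$ are affinely equivalent.
\end{proof}

A face of $\BQP_m$ is determined by $O(m^2)$ of its vertices, so there are $2^{O(m^3)}$ faces.
In the proof, $X$ is affinely equivalent to $\pi(X)$.
This gives the bound $2^{d^{O(1)}}$ on the number of affine types of set partition polytopes
quoted in the introduction.

\section{Resume}

When polytopes are measured by affine dimension,
set partition polytopes leave the upper class of~\cite{Maksimenko:2016} and lie strictly above it.
They have the same faces as stable set polytopes, up to affine equivalence.
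The separation is due only to the size of the graph in which a face first appears.

Recall that $\BQP_m\leA\SSP(G)$ for a graph with $m(m+1)$ nodes~\cite[Theorem 5]{Maksimenko:2016}.
Together with this, our theorems give the following bounds.
The first four concern the worst $d$-dimensional set partition polytope $p$.
\begin{enumerate}
\item The least graph with $p\leA\SSP(G)$ has $2^{d\pm O(\log d)}$ nodes.
\item The least $m$ with $p\leA\TAP_m$ is $2^{d\pm O(\log d)}$.
\item For combinatorial equivalence, both numbers are $2^{\Theta(d)}$.
\item A graph with $O(d^2\log^2d)$ nodes suffices for $p\leE\SSP(G)$.
\item Every $d$-dimensional face $F$ of a Boolean quadratic polytope satisfies
 $F\leA\BQP_m$ with $m=O(d\log d)$, and $\sigma(F)=O(d^2\log^2d)$.
\end{enumerate}

Two gaps remain.
The weight laws of section~\ref{sec:memory} are not elementary,
so we do not know whether $\sigma_c$ can be as large as $2^{d-o(d)}$.
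We also do not know whether the logarithm in theorem~\ref{th:BQP} is needed.

\end{document}
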